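\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dt}{\Delta t}
\newcommand{\ep}{\varepsilon}
\newcommand{\uw}{\underline{w}}

\begin{document}

\title[A first order tree algorithm with spatial resolution $\dt$]{A first order tree structure algorithm with spatial resolution $\dt$ for Lipschitz finite horizon control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tree structure algorithms solve the dynamic programming equation on the states generated by the discrete dynamics. To remain of first order they merge nodes only at distance $O(\dt^2)$, so a level of the tree can be as large as the square of a $\dt$-net of the reachable set. We show that this loss can be avoided. We assume that the control set is finite and that the data are bounded and Lipschitz in state and time. We also assume that we know a linear map into $\R^k$ which is bi-Lipschitz on the reachable sets up to an error $O(\dt)$; the identity always qualifies. A randomized algorithm then selects $O(S)$ nodes from each level of the Euler tree, where $S$ is the $\dt$-packing number of the final reachable set. It computes the reachable sets, the value at each selected node and a control from each of these nodes, all with error $O(\dt)$. Up to logarithms, its expected cost in real arithmetic is $O(S\dt^{-2})$, linear in the state dimension and in the number of controls. The number $k$ affects only the constants and the logarithms, and no semiconcavity is needed. Conversely, for every dynamics, any algorithm that samples the final cost needs a number of evaluations proportional to the packing number at the scale of its accuracy.
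\end{abstract}

\maketitle

\section{Introduction}
The Dynamic Programming (DP) approach solves a nonlinear optimal control problem globally, by computing its value function as the viscosity solution of a Hamilton--Jacobi--Bellman equation (see \cite{BCD97}). Its cost is exponential in the dimension $d$ of the state, and the exponent is larger than approximation theory suggests. A Lipschitz function on a cube is determined up to $\ep$ by $O(\ep^{-d})$ values. The classical monotone difference schemes, however, converge with order $1/2$ \cite{CL84}, which is sharp for Lipschitz data \cite{K05}. They therefore use $\ep^{-2d}$ nodes at each time. For semi-Lagrangian schemes, the estimate $O(\sqrt{\dt}+\Delta x/\sqrt{\dt})$ of \cite{FG99} asks for $\ep^{-3d/2}$ nodes even if its first term is replaced by $\dt$. The recent bounds in \cite{AM26,FN26} are linear in $\dt$ and $\Delta x$, but they require some regularity of the controls. The same loss appears in the computation of reachable sets. There, Euler's scheme on a grid has error $O(\dt+\Delta x/\dt)$ \cite{BR07}, and its refinements in \cite{RW23,RW25} keep the coupling $\Delta x\sim\dt^2$.

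Max-plus methods \cite{M07}, model reduction \cite{KVX04} and tensor formats \cite{DKK21} are among the many techniques that avoid a full grid. We are concerned with the tree structure algorithm (TSA) of Alla, Falcone and Saluzzi \cite{AFS19}, which works only on the states generated by the discrete dynamics. Its promise is that the cost should depend on the size of the reachable set, which may be small even when $d$ is large. In \cite{SAF22} the same authors prove first order convergence under semiconcavity assumptions, provided that nodes are merged only at distance $O(\dt^2)$. This tolerance is forced by the accumulation of one merging error at every step. If the reachable set has dimension $D$, a level may then contain $\dt^{-2D}$ nodes, although $\dt^{-D}$ points describe the set with the required accuracy. Other pruning rules have been proposed in \cite{KS23}, and lower bounds for covering trees in terms of packing numbers appear in \cite{DH26}.

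We prove that the resolution $\dt$ is enough. Let the control set be finite and the data bounded and Lipschitz in state and time. Suppose that we are given a linear map $P:\R^d\to\R^k$ which is bi-Lipschitz on the reachable sets up to $O(\dt)$, for instance the identity. Let $S(\ep)$ be the $\ep$-packing number of the final reachable set. Theorem~\ref{main} gives a randomized algorithm which selects $O(S(\dt))$ nodes per level and approximates the reachable sets, the value function on them and the optimal controls (in cost) with error $O(\dt)$. Up to logarithms, its expected cost is $O(S(\dt)\dt^{-2})$. The dimension $d$ enters linearly, and $k$ enters only the constants and the power of the logarithm. The data are evaluated only at nodes of Euler trees, so no reduced model has to be supplied. Theorem~\ref{lower} shows that, for each individual dynamics, no algorithm that samples the final cost can avoid the factor $S$.

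When $S(\ep)\asymp\ep^{-D}$, the exponent in the cost bound thus drops from $2D+1$ to $D+2$, and it cannot be lower than $D$. For a general Lipschitz problem in fixed dimension we obtain $d+2$, against $2d+2$ for monotone differences and $3d/2+1$ for semi-Lagrangian schemes. We know of no earlier method for this class whose cost is within a fixed power of $1/\ep$ of the lower bound in every dimension.

The method replaces merging by a linear program. A mass flows through the nodes, and it is required to be conserved only after smoothing with a B-spline of logarithmic order. This smoothing almost commutes with translations, so the offset between a state and its nodes is carried along and does not accumulate. Dual solutions give lower bounds for the value, and primal solutions are rounded to controls. Several ingredients are borrowed. The duality between flows and subsolutions is classical \cite{V93,LHPT08}. Perturbing the coefficients before mollifying is Krylov's idea \cite{K00}. Our rounding is a discrete form of the mollification proof of the superposition principle \cite[Chapter~8]{AGS08}, and recombination that preserves moments is used for uncontrolled trees in \cite{LL12}. We refine from coarse to fine steps as in \cite{CT91}, and we solve the linear programs by the method of \cite{S17,JT23}.

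Section~\ref{sec:tsa} presents the problem and recalls the TSA. Section~\ref{sec:main} contains the main result and its proof. The lower bound and two examples are given in Section~\ref{sec:low}, and Section~\ref{sec:con} lists the questions that remain open.

\section{Dynamic Programming on a pruned tree}\label{sec:tsa}
Let $|\cdot|$ be any norm on $\R^d$ and let $U$ be a set of $M$ controls. For a measurable $u:[t,1]\to U$ we consider the system and the cost
\begin{equation}\label{eq}
\dot y(t')=f(y(t'),u(t'),t'),\quad y(t)=x,\qquad
J_{x,t}(u)=\int_t^1L(y(t'),u(t'),t')\,dt'+g(y(1)).
\end{equation}
The value function is $v(x,t)=\inf_uJ_{x,t}(u)$. A different horizon or a discount factor can be absorbed in the data. We assume that, for some $K\ge1$,
\begin{equation}\label{H1}
\begin{gathered}
|f|,\ |L|,\ |g|\le K,\qquad |g(x)-g(x')|\le K|x-x'|,\\
|f(x,u,t)-f(x',u,t')|,\ \ |L(x,u,t)-L(x',u,t')|\le K(|x-x'|+|t-t'|).
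\end{gathered}
\end{equation}

Fix an initial state $x_0$ and let $R_t$ be the set of states reached at time $t$ from $y(0)=x_0$. We denote by $S(\ep)$ the largest number of points of $R_1$ with mutual distances at least $\ep$. The time step is $\dt=1/N$, where $N\ge2$ is a power of $2$. We write $\|\cdot\|$ for the maximum norm on $\R^k$ and on $\R^{k+1}$. Our second assumption is that we know a linear map $P:\R^d\to\R^k$ with $\|Px\|\le|x|$, and a constant $\Lambda\ge1$, such that
\begin{equation}\label{H2}
|x-x'|\le\Lambda\big(\|Px-Px'\|+\dt\big)\qquad\text{for all }t\in[0,1]\text{ and }x,x'\in R_t .
\end{equation}

\begin{rmk}[Choice of the projection]
A multiple of the identity always satisfies \eqref{H2}, with $k=d$. Thus \eqref{H2} is no restriction when the constants may depend on $d$. If the sets $R_t$ lie on one compact smooth submanifold of dimension $D$, a generic linear map into $\R^{2D+1}$ embeds it, by Whitney's argument, and satisfies \eqref{H2} after scaling. Finally, suppose that $|\cdot|$ is Euclidean and that each $R_t$ lies within $\dt$ of a translate of a fixed $k$-dimensional subspace. Then the orthogonal projection works with $\Lambda=\max\{2,\sqrt k\}$. Projections of this last kind are used in \cite{SAF22} to speed up the search for close nodes.
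\end{rmk}

\subsection{The Euler tree and the merging rule}
The \emph{Euler tree} with step $\tau$ has root $x_0$, and a node $\zeta$ of level $n$ has the children $\zeta+\tau f(\zeta,u,n\tau)$, $u\in U$. We identify a sequence of controls with the corresponding piecewise constant function. If a sequence produces the node $\zeta$ of level $n$ and the exact trajectory $y$, Gr\"onwall's lemma gives
\begin{equation}\label{euler}
|\zeta-y(n\tau)|\le C_E\tau,\qquad C_E=C_E(K).
\end{equation}
The TSA takes $\tau=\dt$. It identifies each new node with an earlier node of the same level whenever their distance is at most $\ep_\T$, and then runs the DP recursion backwards on the resulting graph. Merging moves a trajectory by $O(\ep_\T/\dt)$, which leads to the choice $\ep_\T=O(\dt^2)$ in \cite{SAF22}. Section~\ref{sec:low} shows that this choice cannot be relaxed, and that it may produce $S(\dt)^2$ nodes in one level, up to a constant.

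\section{Error estimate and complexity at resolution $\dt$}\label{sec:main}
In this section we prove the following result. An \emph{operation} is an arithmetic operation, comparison, integer part, exponential or logarithm on real numbers, or the drawing of a uniform random number in $[0,1]$.

\begin{theorem}\label{main}
Assume \eqref{H1} and \eqref{H2}. There is a randomized algorithm which, given $K$, $\Lambda$ and $P$, returns a subset $\T^n$ of level $n$ of the Euler tree with step $\dt$, for $n=0,\dots,N$. For each $\zeta\in\T^n$ it also returns a number $V^n(\zeta)$ and a piecewise constant control $u_\zeta$ on $[n\dt,1]$. The output always has the following properties:
\begin{enumerate}
\item[(a)] $\#\T^n\le C\,S(\dt)$, and the Hausdorff distance between $\T^n$ and $R_{n\dt}$ is at most $C\dt$;
\item[(b)] $|V^n(\zeta)-v(\zeta,n\dt)|\le C\dt$ and $J_{\zeta,n\dt}(u_\zeta)\le v(\zeta,n\dt)+C\dt$.
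\end{enumerate}
The algorithm evaluates $f$, $L$ and $g$ at most $CM\,S(\dt)\dt^{-2}$ times, and the expected number of its other operations is at most
\begin{equation}\label{cost}
C\,M\,S(\dt)\,\dt^{-2}\big(d+\log^c(M/\dt)\big).
\end{equation}
Here $C$ depends only on $K,\Lambda,k$, and $c$ only on $k$. For every $b\ge1$ these bounds also hold with $b^kS(b\dt)$ in place of $S(\dt)$.
\end{theorem}

The proof has two parts. We first work in $\R^k$ and show how to improve a rough approximation of a value function (Proposition~\ref{refine}). We then use this procedure twice at each dyadic step, once to find the nodes and once to find their values.

\subsection{Preliminary estimates}
In this subsection and the next we consider a problem of the form \eqref{eq} in $(\R^k,\|\cdot\|)$. Its data are denoted by $F,\ell,G$, its cost by $I$ and its value function by $w$. The data satisfy \eqref{H1} with a constant $K_0\ge1$, except that $G$ may be unbounded. Then $w$ is Lipschitz in $(x,t)$, with a constant depending only on $K_0$. The step is $\tau=1/m$, and $t_n=n\tau$. A \emph{start} is a pair $s=(x_s,t_{n_s})$ with $x_s\in\R^k$ and $0\le n_s<m$. The constants $C_0,\dots,C_5$ depend only on $K_0$ and $k$.

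The first lemma takes the place of semiconcavity. Estimates of this type are familiar in mixed-integer control \cite{SBD12}. To make the constant independent of $M$ we use a theorem of B\'ar\'any and Grinberg \cite{BG81}: \emph{if $A_1,A_2,\dots$ are subsets of the unit ball of a normed space of dimension $p$, each with $0$ in its convex hull, then there are $a_j\in A_j$ such that all the partial sums $a_1+\dots+a_n$ have norm at most $2p$.}

\begin{lemma}\label{time}
There is a constant $C_1$ such that the following holds for every start $s$.

\textup{(a)} For every measurable control $u$ there is a piecewise constant control $\bar u=(u_n)$ such that their trajectories from $s$, and their costs, differ by at most $C_1\tau$.

\textup{(b)} Let $\bar u=(u_n)$ be piecewise constant, with trajectory $\bar y$ from $s$. Suppose that $\|x_{n_s}-x_s\|\le2\tau$ and that, for $n_s\le n<m$,
\[
\|x_{n+1}-x_n-\tau F(x_n,u_n,t_n)\|\le2K_0\tau^2,\qquad|c_n-\tau\ell(x_n,u_n,t_n)|\le K_0\tau^2 .
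\]
Then $\|x_n-\bar y(t_n)\|\le C_1\tau$ and $|\sum_nc_n+G(x_m)-I_s(\bar u)|\le C_1\tau$.
\end{lemma}
\begin{proof}
Part (b) is the usual stability estimate for Euler's scheme. For (a), let $y$ be the trajectory of $u$ and put $\Phi=(F,\ell)$. The vector
\[
\Phi_n=\frac1\tau\int_{t_n}^{t_{n+1}}\Phi(y(t_n),u(t),t_n)\,dt
\]
lies in the convex hull of $\Phi(y(t_n),U,t_n)\subset\R^{k+1}$. Hence we can choose $u_n\in U$ so that the partial sums of $\Phi(y(t_n),u_n,t_n)-\Phi_n$ have norm at most $4(k+1)K_0$. Since $y$ and $\Phi$ are Lipschitz and $\Phi$ is bounded, it follows that
\[
\sup_t\Big\|\int_{t_{n_s}}^t\big[\Phi(y,\bar u,t')-\Phi(y,u,t')\big]dt'\Big\|\le C(K_0,k)\,\tau .
\]
Gr\"onwall's lemma gives the bound on the trajectories, and the bound on the costs follows.
\end{proof}

For an integer $q\ge2$ let $\beta_q$ be the $q$-fold convolution of the indicator of $[-\frac12,\frac12]$. This B-spline is even and continuous, has values in $[0,1]$ and integral one, and its integer translates sum to one. We set
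\[
h=\tau/q,\qquad\Gamma=h\Z^k,\qquad\kappa(x)=\prod_{i=1}^k\beta_q(x_i/h),\qquad\rho(x)=h^{-k}\prod_{i=1}^k\beta_{2q}(x_i/h).
\]
Thus $\kappa(x)=0$ for $\|x\|\ge\tau/2$, and $\rho$ is an even probability density which vanishes for $\|x\|\ge\tau$. For a function $\psi$ defined at least on $\Gamma$ we put
\[
Q\psi(x)=\sum_{z\in\Gamma}\kappa(x-z)\psi(z),\qquad x\in\R^k .
\]
The next lemma says that two smoothings on the lattice act like a true convolution, up to an error which is exponentially small in $q$.

\begin{lemma}\label{spline}
Let $\theta=7k(2q)^k(2/\pi)^q$.

\textup{(a)} If $\varphi=Q\psi$, then for all $x,b\in\R^k$
\[
\Big|\sum_{z\in\Gamma}\kappa(x-z)\varphi(z+b)-Q\varphi(x+b)\Big|\le2\theta\sup_\Gamma|\psi| .
\]

\textup{(b)} If $\chi$ is continuous and $\psi(l)=h^{-k}\int\kappa(l-y)\chi(y)\,dy$, then
\[
|Q\psi(x)-\rho*\chi(x)|\le\theta\sup_{\|y-x\|\le\tau}|\chi(y)| .
\]

\textup{(c)} If $\nu$ is a finite signed measure and $\hat\nu(l)=\int\kappa(l-y)\,d\nu(y)$, then
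\[
\int|\rho*\nu|\,dx\le\sum_{l\in\Gamma}|\hat\nu(l)|+\theta\,|\nu|(\R^k).
\]
\end{lemma}
\begin{proof}
For $x,y\in\R$ we apply Poisson's formula to $z\mapsto\beta_q(x-z)\beta_q(z-y)$. Its Fourier transform at $0$ is $\beta_{2q}(x-y)$. At $2\pi j\ne0$ it is bounded by
\[
\frac1{2\pi}\int|\hat\beta_q(\xi)|\,|\hat\beta_q(2\pi j-\xi)|\,d\xi\le2\Big(\frac2{\pi|j|}\Big)^q,\qquad\hat\beta_q(\xi)=\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^q .
\]
Indeed, one of the two arguments has modulus at least $\pi|j|$, and $\int|\hat\beta_q|\le\int\hat\beta_2=2\pi$. The sum over $j\neq0$ is at most $7(2/\pi)^q$. Taking products of $k$ factors in $[0,1]$, we find that
\[
\omega(x,y):=\sum_{z\in\Gamma}\kappa(x-z)\kappa(z-y)-h^k\rho(x-y)
\]
satisfies $|\omega|\le7k(2/\pi)^q$ on $\R^k\times\R^k$. Moreover, $\omega$ is symmetric and vanishes for $\|x-y\|\ge qh$. Hence $\theta$ bounds both $h^{-k}\int|\omega(x,y)|\,dy$ and the sum of $|\omega(x,\cdot)|$ over any translate of $\Gamma$.

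The difference in (a) equals $\sum_l\psi(l)[\omega(x,l-b)-\omega(x+b,l)]$. The difference in (b) equals $h^{-k}\int\omega(x,y)\chi(y)\,dy$. Finally, (c) follows from
\[
\rho*\nu(x)=h^{-k}\sum_l\kappa(x-l)\hat\nu(l)-h^{-k}\int\omega(x,y)\,d\nu(y).\qedhere
\]
\end{proof}

\subsection{A linear program in place of merging}
Let $Z\subset\R^k\times[0,1]$ be finite, and let $Z_r$ be the set of points of $\R^k\times[0,1]$ within distance $r\tau$ of $Z$. Let $\Sigma$ be a finite set of starts. We assume that, for a known $a\ge1$:
\begin{enumerate}
\item[(i)] every $s\in\Sigma$ has a control with $I_s(u)\le w(s)+\tau$ whose trajectory has its graph in $Z_a$;
\item[(ii)] we are given numbers $\hat w(p)\in[-a,a]$ with $|\hat w(p)-w(p)|\le a\tau$, for $p\in Z$.
\end{enumerate}
We write $C_a$ for constants depending on $K_0$, $k$ and $a$. It will be essential that $a$ affects the running time but not the accuracy.

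A \emph{move} of level $n<m$ is a quadruple $e=(n,z,u,\alpha)$ with
\[
z\in\Gamma,\quad(z,t_n)\in Z_{a+2C_1+1},\quad u\in U,\quad\alpha\in\tau\Z^k,\quad\|\alpha-F(z,u,t_n)\|\le K_0\tau .
\]
Its \emph{tail} is $z_e=z$, its \emph{head} is $z_e'=z+\tau\alpha$, and its cost is $c_e=\tau\ell(z,u,t_n)$. The freedom in $\alpha$ allows neighbouring tails to use exactly the same velocity. The heads are not rounded to $\Gamma$.

If $\|x-z\|\le\tau$, then
\begin{equation}\label{near}
\|\alpha-F(x,u,t_n)\|\le2K_0\tau,\qquad|c_e-\tau\ell(x,u,t_n)|\le K_0\tau^2 .
\end{equation}
The DP principle with the constant control $u$ then gives $w(x,t_n)\le c_e+w(x+\tau\alpha,t_{n+1})+C_2\tau^2$. Therefore the functions
\[
\uw_n(x)=w(x,t_n)-C_2(m-n)\tau^2-K_0\tau
\]
satisfy
\begin{equation}\label{regret}
r_e(x):=c_e+\uw_{n+1}(x+\tau\alpha)-\uw_n(x)\ge0\quad\text{for }\|x-z_e\|\le\tau,\qquad\rho*\uw_m\le G .
\end{equation}
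They are used only in the analysis.

For $n<m$ let $\Gamma_n$ consist of the points of $\Gamma$ within $\tau/2$ of the tail of a move of level $n$ or of the head of a move of level $n-1$. For $l\in\Gamma_n$ we choose $p\in Z$ within $C_a\tau$ of $(l,t_n)$ and put $\hat w_n(l)=\hat w(p)$. Then $|\hat w_n(l)-w(l,t_n)|\le C_a\tau$. The unknowns are functions $\psi_n$ on $\Gamma_n$, extended by zero to $\Gamma$, and masses $\mu_e$. They are subject to
\begin{equation}\label{box}
|\psi_n(l)-\hat w_n(l)|\le B\tau\quad(l\in\Gamma_n),\qquad\qquad\mu_e\ge0,\quad\sum_e\mu_e\le m .
\end{equation}
We put $\varphi_n=Q\psi_n$ for $n<m$ and $\varphi_m=G$. For a move $e$ of level $n$ and a start $s$ we define
\[
\sigma_e=c_e+\varphi_{n+1}(z_e')-\varphi_n(z_e),\qquad\eta=\max\{0,\max_e(-\sigma_e)\},\qquad W_\psi(s)=Q\varphi_{n_s}(x_s)-m\eta .
\]
Given a nonempty set $\Sigma'\subset\Sigma$, we consider the game in which $\psi$ maximizes and $\mu$ minimizes
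\begin{equation}\label{game}
\mathcal L(\psi,\mu)=\frac1{\#\Sigma'}\sum_{s\in\Sigma'}Q\varphi_{n_s}(x_s)+\sum_e\mu_e\sigma_e .
\end{equation}
Note that $\min_\mu\mathcal L(\psi,\mu)$ is the average of $W_\psi$ over $\Sigma'$.

The parameters are fixed in the following order. A constant $B_0$, depending only on $K_0$ and $k$, is specified in the proof of Lemma~\ref{path}. We then take $B\le C_a$ so large that \eqref{box} admits every $\psi$ within $B_0\tau$ of
\begin{equation}\label{psi0}
\psi_n^\circ(l)=h^{-k}\int\kappa(l-y)\uw_n(y)\,dy,\qquad l\in\Gamma_n .
\end{equation}
Next we take $H\le C_a$ which bounds $B_0$, every admissible $|\psi_n|$, and $|\uw_n|$ within distance $2\tau$ of $\Gamma_n$. These choices do not depend on $q$. Finally we choose $q\le C_a\log(2m)$ such that
\begin{equation}\label{theta}
3m\theta H\le\tau .
\end{equation}

We first show that every admissible $\psi$ gives a lower bound for the value.

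\begin{lemma}\label{cert}
If $\psi$ satisfies \eqref{box}, then $W_\psi(s)\le w(s)+C_3\tau$ for all $s\in\Sigma$, where $C_3=2C_1+K_0+2$.
\end{lemma}
\begin{proof}
Take the control given by (i), with trajectory $y$, and round it to $(u_n)$ by Lemma~\ref{time}(a). Starting from $x_{n_s}=x_s$, put $x_{n+1}=x_n+\tau\alpha_n$, where $\alpha_n$ is a point of $\tau\Z^k$ nearest to $F(x_n,u_n,t_n)$. Put also $c_n=\tau\sum_z\kappa(x_n-z)\ell(z,u_n,t_n)$. By Lemma~\ref{time},
\[
\|x_n-y(t_n)\|\le2C_1\tau,\qquad\sum_nc_n+G(x_m)\le w(s)+(2C_1+1)\tau .
\]
If $z\in\Gamma$ and $\kappa(x_n-z)>0$, then $(z,t_n)\in Z_{a+2C_1+1}$ and $\|\alpha_n-F(z,u_n,t_n)\|\le(1+K_0)\tau/2$. Hence $(n,z,u_n,\alpha_n)$ is a move. Averaging the inequalities $\sigma_e\ge-\eta$ over these moves gives
\[
Q\varphi_n(x_n)\le c_n+\eta+\sum_z\kappa(x_n-z)\varphi_{n+1}(z+\tau\alpha_n).
\]
If $n+1<m$, the last sum is at most $Q\varphi_{n+1}(x_{n+1})+2\theta H$, by Lemma~\ref{spline}(a). If $n+1=m$, it is at most $G(x_m)+K_0\tau$. We sum over $n$ and use \eqref{theta}.
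\end{proof}

We now turn the masses into controls. For $n<m$ the incoming and the outgoing measures are
\[
\nu_n^+=\frac1{\#\Sigma'}\sum_{\substack{s\in\Sigma'\\ n_s=n}}\sum_{z\in\Gamma}\kappa(x_s-z)\delta_z+\sum_{e\text{ of level }n-1}\mu_e\delta_{z_e'},\qquad\nu_n^-=\sum_{e\text{ of level }n}\mu_e\delta_{z_e},
\]
and we write $\rho_n^\pm=\rho*\nu_n^\pm$. The \emph{random path} from $s\in\Sigma'$ is defined as follows. We draw $z\in\Gamma$ with probability $\kappa(x_s-z)$ and an independent $\xi$ with density $\rho$, and we set $X_{n_s}=z+\xi$. At level $n<m$ we select the move $e=(n,z,u,\alpha)$ with probability
\[
\frac{\mu_e\,\rho(X_n-z_e)}{\max\{\rho_n^+(X_n),\rho_n^-(X_n)\}}\qquad(0/0=0),
\]
call it $e_n$, and set $X_{n+1}=X_n+\tau\alpha$. With the remaining probability the path is aborted. A path that reaches level $m$ has the cost $Y=\sum_nc_{e_n}+G(X_m)$.

\begin{lemma}\label{path}
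Let $(\psi,\mu)$ satisfy \eqref{box} and have duality gap at most $\tau$ in \eqref{game}. Let $s$ be uniformly distributed on $\Sigma'$. With probability at least $1/2$, the random path from $s$ reaches level $m$ and satisfies
\begin{equation}\label{test}
Y\le W_\psi(s)+C_5\tau .
\end{equation}
\end{lemma}
\begin{proof}
We claim that, on the event that $X_n$ is defined, its law has density at most $\rho_n^+$, for every $n<m$. This holds for $n=0$. If it holds for $n$, then for every move $e$ of level $n$
\begin{equation}\label{dom}
\mathbb P(e_n=e,\ X_n\in dx)\le\mu_e\,\rho(x-z_e)\,dx .
\end{equation}
Translating by $z_e'-z_e$, summing over $e$ and adding the paths that start at level $n+1$, we obtain the claim for $n+1$.

In particular, the path is aborted at level $n$ with probability at most $\int(\rho_n^+-\rho_n^-)_+\,dx$. Put $\nu_n=\nu_n^+-\nu_n^-$ and $\mathcal E=\sum_{n<m}\sum_l|\hat\nu_n(l)|$. The total variations of the $\nu_n$ add up to at most $1+2m\le3m$. So Lemma~\ref{spline}(c) gives
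\begin{equation}\label{abort}
\mathbb P(\text{abort})\le\mathcal E+3m\theta .
\end{equation}

The function $\mathcal L(\cdot,\mu)$ is affine, and its linear part is $\sum_{n<m}\int Q\psi_n\,d\nu_n=\sum_{n,l}\psi_n(l)\hat\nu_n(l)$. Moreover, $\hat\nu_n$ is supported in $\Gamma_n$. Hence the admissible choice $\psi_n^*=\psi_n^\circ+B_0\tau\operatorname{sign}\hat\nu_n$ satisfies
\[
\mathcal L(\psi^*,\mu)=\mathcal L(\psi^\circ,\mu)+B_0\tau\mathcal E .
\]
By Lemma~\ref{spline}(b), $|Q\psi_n^\circ-\rho*\uw_n|\le\theta H$ on the supports of $\nu_n^\pm$. Together with $G\ge\rho*\uw_m$, this yields
\[
\mathcal L(\psi^\circ,\mu)\ge\mathbb E\,\uw_{n_s}(X_{n_s})+\sum_e\mu_e\int\rho(x-z_e)r_e(x)\,dx-3m\theta H .
\]
Let $\mathcal R=\sum_nr_{e_n}(X_n)\ge0$, where the sum runs over the moves of the path. By \eqref{regret} and \eqref{dom}, the sum over $e$ above is at least $\mathbb E\mathcal R$. On the other hand, the bound on the gap gives $\mathcal L(\psi^*,\mu)\le\mathbb EW_\psi(s)+\tau$. Using \eqref{abort} and \eqref{theta}, we arrive at
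\begin{equation}\label{key}
\mathbb E\big[\uw_{n_s}(X_{n_s})-W_\psi(s)+\mathcal R+B_0\tau\mathbf 1_{\rm abort}\big]\le3\tau .
\end{equation}

Since $\|X_{n_s}-x_s\|\le2\tau$, Lemma~\ref{cert} gives $\uw_{n_s}(X_{n_s})-W_\psi(s)\ge-C_4\tau$, where $C_4$ does not depend on $B_0$. We take $B_0=2C_4+7$. After adding $C_4\tau$, the random variable in \eqref{key} is nonnegative and has mean at most $(C_4+3)\tau$. By Markov's inequality it is at most $(2C_4+6)\tau$ with probability at least $1/2$. On this event the path is not aborted, and the sum $\mathcal R$ telescopes:
\[
\uw_{n_s}(X_{n_s})+\mathcal R=Y-K_0\tau .
\]
This proves \eqref{test} with $C_5=C_4+6+K_0$.
\end{proof}

To solve the game we use the following result of Jambulapati and Tian \cite[Theorem~1]{JT23}, which refines \cite{S17}. \emph{Consider the game $\min_x\max_y\,x^\top\mathbf Ay-\mathbf b^\top y+\mathbf c^\top x$, with $x\in[-1,1]^{p'}$ and $y$ in the probability simplex of $\R^p$. Let $\mathbf A$ have $n_{\mathbf A}$ nonzero entries and columns of $\ell^1$ norm at most $L_{\mathbf A}$. Then a pair with duality gap at most $\ep$ can be computed deterministically in $O((n_{\mathbf A}+p+p')(1+L_{\mathbf A}\ep^{-1}\log p))$ operations.}

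\begin{proposition}\label{refine}
Under \textup{(i)} and \textup{(ii)}, a randomized algorithm returns, for each $s\in\Sigma$, a number $W(s)$ and a piecewise constant control $u_s$ which always satisfy
\[
|W(s)-w(s)|\le C_0\tau,\qquad I_s(u_s)\le w(s)+C_0\tau .
\]
The constant $C_0$ depends only on $K_0$ and $k$. The data are evaluated only on $Z_{C_a}$. The expected number of operations and evaluations is at most
\[
C_a\,Mm\,(\#Z+\#\Sigma)\log^c(2Mm\,\#Z\,\#\Sigma),\qquad c=c(k).
\]
\end{proposition}
\begin{proof}
We begin with $\Sigma'=\Sigma$. In each round we solve \eqref{game} with gap $\tau$ and draw one random path from every $s\in\Sigma'$. If the path reaches level $m$ and satisfies \eqref{test}, we let $u_s$ be its sequence of controls, put $W(s)=W_\psi(s)$ and remove $s$ from $\Sigma'$. By \eqref{near}, Lemma~\ref{time}(b) applies to the path. Together with Lemma~\ref{cert} it gives
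\[
w(s)\le I_s(u_s)\le Y+C_1\tau\le W(s)+(C_1+C_5)\tau\le w(s)+(C_1+C_3+C_5)\tau .
\]
This proves the estimates with $C_0=C_1+C_3+C_5$. By Lemma~\ref{path}, the expected size of $\Sigma'$ after $j$ rounds is at most $2^{-j}\#\Sigma$. So the expected number of rounds is at most $\log_2\#\Sigma+3$.

There are at most $C_aq^kM\#Z$ moves. Write $\psi=\hat w+B\tau x$ and $\mu=my$, and give $y$ one more coordinate for the unused mass. Then $-\mathcal L$ has the form above, up to a constant. The column of a move has at most $2q^k$ nonzero entries. Its $\ell^1$ norm is at most $2mB\tau=2B$, because the translates of $\kappa$ sum to one. Thus one game costs $C_aq^{2k}Mm\,\#Z$ operations, times a logarithm. A path has at most $m$ steps. Each step involves only the $O(Mq^k)$ moves whose head or tail is within $\tau$ of $X_n$, and the starting masses at $O(q^k)$ points of $\Gamma$. A spline is evaluated in $O(kq^2)$ operations, and lattice points are located in sorted lists in logarithmic time. Since $q\le C_a\log(2m)$, the bound follows.
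\end{proof}

\subsection{Construction of the tree}
We return to the problem in $\R^d$. To apply Proposition~\ref{refine} we need the dynamics in the variable $Px$, which we can learn only from nodes that already cover the reachable sets. We break this circle by building the model from the tree with step $2\tau$. An exponential weight in time makes the resulting iteration contractive.

Let $\tau\ge\dt$, and let $x$ and $x'$ be within $C_E\tau$ of $R_t$ and $R_{t'}$ respectively. Since trajectories have speed at most $K$, assumption \eqref{H2} gives
\begin{equation}\label{H2t}
|x-x'|+|t-t'|\le\Lambda_1\big(\|(Px,t)-(Px',t')\|+\tau\big),\qquad\Lambda_1=\Lambda_1(K,\Lambda)\ge1 .
\end{equation}
We put $K_1=K\Lambda_1$ and $K_0=2K_1$, take $C_0$ from Proposition~\ref{refine}, and set
\[
\lambda=30K_1,\qquad A=\max\big\{6K+2,\ 2\big(2+C_E+e^{K_0}(e^{K_0}+C_0)\big)\big\}.
\]
From now on $C$ denotes constants depending only on $K,\Lambda,k$. A \emph{$\tau$-tree} is a family of sets $\T^n$, $0\le n\le1/\tau$, with three properties. Each $\T^n$ is a subset of level $n$ of the Euler tree with step $\tau$. The points $P\zeta$, $\zeta\in\T^n$, lie in distinct cells of the lattice $\tau\Z^k$. Finally,
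\begin{equation}\label{cover}
\min_{\zeta\in\T^n}\|Px-P\zeta\|\le A\tau e^{\lambda n\tau}\qquad\text{for all }x\in R_{n\tau}.
\end{equation}

Suppose that a $2\tau$-tree is given, with $\tau\ge\dt$. We write $t_\zeta$ for the time of a node $\zeta$, and we let $Z$ be the set of the points $p_\zeta=(P\zeta,t_\zeta)$. Let $\gamma(x,t)$ be a component of $Pf(x,u,t)$, or $L(x,u,t)$, or $g(x)$. Following McShane's extension formula, we let $\tilde\gamma(p)$ be the number
\begin{equation}\label{model}
\min_\zeta\big\{\gamma(\zeta,t_\zeta)+2K_1\|p-p_\zeta\|\big\},\qquad p\in\R^k\times[0,1],
\end{equation}
truncated to $[-K,K]$. This defines \emph{reduced} data $F$, $\ell$ and $G=\tilde g(\cdot,1)$, which satisfy \eqref{H1} with the constant $K_0$.

\begin{lemma}\label{reduced}
\textup{(a)} On $Z_r$, the minimum \eqref{model} can be restricted to a number of nodes which depends only on $r$ and $k$.

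\textup{(b)} For every control, the trajectory $y$ from $(x_0,0)$ and the reduced trajectory $\tilde y$ from $(Px_0,0)$ satisfy $\|\tilde y(t)-Py(t)\|\le\frac14A\tau e^{\lambda t}$.

\textup{(c)} There is a constant $C_6=C_6(K,\Lambda,k)$ with the following property. Let $\zeta$ be a node at time $t$ of the Euler tree with step $\tau$ or $2\tau$, and let $u$ be any control. Then the reduced trajectory from $(P\zeta,t)$ has its graph in $Z_{C_6}$, and $|I_{P\zeta,t}(u)-J_{\zeta,t}(u)|\le C_6\tau$.
\end{lemma}
\begin{proof}
By \eqref{euler} and \eqref{H2t}, used with the step $2\tau$, we have
\begin{equation}\label{alip}
|\gamma(x,t)-\gamma(x',t')|\le K_1\big(\|(Px,t)-(Px',t')\|+2\tau\big)
\end{equation}
whenever each argument is a reachable state or a node of the $2\tau$-tree, together with its time. Let $\zeta$ attain \eqref{model} and let $\delta$ be the distance from $p$ to $Z$. Comparison with a nearest node gives
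\[
2\|p-p_\zeta\|\le(\|p-p_\zeta\|+\delta+2\tau)+2\delta ,
\]
that is, $\|p-p_\zeta\|\le3\delta+2\tau$. Each level has at most one node per cell, so (a) follows.

Let $x\in R_t$. By \eqref{cover} at the last level not later than $t$, the point $(Px,t)$ is at distance $\delta\le2A\tau e^{\lambda t}+2K\tau$ from $Z$. By \eqref{alip}, every term of \eqref{model} at this point is at least $\gamma(x,t)-2K_1\tau$. The term of a nearest node is at most $\gamma(x,t)+K_1(3\delta+2\tau)$. Since $A\ge6K+2$, we obtain
\begin{equation}\label{moderr}
|\tilde\gamma(Px,t)-\gamma(x,t)|\le7K_1A\tau e^{\lambda t},\qquad x\in R_t .
\end{equation}
Gr\"onwall's lemma now gives (b):
\[
\|\tilde y(t)-Py(t)\|\le\int_0^te^{2K_1(t-t')}\,7K_1A\tau e^{\lambda t'}dt'\le\frac{7K_1}{\lambda-2K_1}A\tau e^{\lambda t}=\frac14A\tau e^{\lambda t}.
\]

For (c), take $x\in R_t$ with $|x-\zeta|\le2C_E\tau$, and let $y$ be its trajectory under $u$. Then $y$ stays in the reachable sets. Hence the graph of $Py$ lies in $Z_C$, and \eqref{moderr} holds along $y$. By Gr\"onwall's lemma the reduced trajectory is within $C\tau$ of $Py$. Both $I_{P\zeta,t}(u)$ and $J_{\zeta,t}(u)$ are therefore within $C\tau$ of $J_{x,t}(u)$.
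\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{main}]
Put $A'=2K+C_0+C_6$. For $\tau=1,\frac12,\dots,\dt$ we construct a $\tau$-tree, together with values at its nodes which are within $A'\tau$ of $v$. For $\tau=1$ we take the root, one of its children and the values $0$. Suppose that the construction has been done for $2\tau$. We form the reduced data \eqref{model}, and we let $\tilde R_t$ be the reduced reachable set from $(Px_0,0)$. By Lemma~\ref{reduced}, the graph of $t\mapsto\tilde R_t$ lies in $Z_{C_6}$, and every $(z,t)\in Z_{C_6+1}$ satisfies $\operatorname{dist}(z,\tilde R_t)\le C\tau$.

\smallskip\noindent\emph{First step: the nodes.}
We run the reduced system backwards to time $0$, with no running cost and with the final cost $\|\cdot-Px_0\|$. After reversing time, this is a problem of the type treated in Proposition~\ref{refine}. Let $w^-(z,t)$ be its value function, written in the original time. The distance between two reduced trajectories with the same control changes by a factor of at most $e^{K_0}$. Hence
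\[
0\le w^-(z,t)\le e^{K_0}\operatorname{dist}(z,\tilde R_t),
\]
and a backward trajectory of cost $\delta$ stays within $e^{K_0}\delta$ of the forward trajectory from $Px_0$ with the same control. As starts we take all the points $(z,t_n)\in Z_{C_6+1}$ with $z\in\tau\Z^k$ and $n\ge1$. The preceding observations show that (i) and (ii) hold with $\hat w=0$ and $a\le C$. Proposition~\ref{refine} gives a control on $[0,t_n]$ for each start. With this control we run Euler's scheme for the original system from $x_0$, and we obtain a node of level $n$. Among the nodes of level $n$ whose projections lie in the same cell of $\tau\Z^k$ we keep one. This defines $\T^n$ for $n\ge1$, and we set $\T^0=\{x_0\}$.

To check \eqref{cover}, let $x\in R_{t_n}$ be reached with the control $u$. Let $z\in\tau\Z^k$ be nearest to $\tilde y(t_n;u)$. Then $(z,t_n)$ is a start and $w^-(z,t_n)\le e^{K_0}\tau$. The control $\bar u$ computed for this start therefore satisfies
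\[
\|\tilde y(t_n;\bar u)-z\|\le e^{K_0}(e^{K_0}+C_0)\tau .
\]
We apply Lemma~\ref{reduced}(b) to $u$ and to $\bar u$, and \eqref{euler} to $\bar u$. Keeping one node per cell costs at most $\tau$ more. So some $\zeta\in\T^n$ satisfies
\[
\|Px-P\zeta\|\le\tfrac12A\tau e^{\lambda t_n}+\big(2+C_E+e^{K_0}(e^{K_0}+C_0)\big)\tau\le A\tau e^{\lambda t_n}.
\]
The parameter $a$ depends on $A$, but $C_0$ does not depend on $a$. The definition of $A$ is therefore not circular.

\smallskip\noindent\emph{Second step: the values.}
We apply Proposition~\ref{refine} to the reduced data $F,\ell,G$. The starts are the points $(P\zeta,t_n)$ with $\zeta\in\T^n$ and $t_n<1$, and $\hat w$ is given by the values on the $2\tau$-tree. By Lemma~\ref{reduced}(c), we have $|w(P\zeta,t_\zeta)-v(\zeta,t_\zeta)|\le C_6\tau$ at the old and at the new nodes, and (i) and (ii) hold with $a\le C$. We let $V^n(\zeta)$ and $u_\zeta$ be the number and the control returned for $(P\zeta,t_n)$. On the last level we use $g$. Then
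\[
|V^n(\zeta)-v(\zeta,t_n)|\le(C_0+C_6)\tau\le A'\tau,\qquad J_{\zeta,t_n}(u_\zeta)\le v(\zeta,t_n)+(C_0+2C_6)\tau .
\]
This completes the induction. For $\tau=\dt$ we obtain (b). The bound on the Hausdorff distance in (a) follows from \eqref{euler}, \eqref{cover} and \eqref{H2t}.

\smallskip\noindent\emph{Third step: the cost.}
Fix $b\ge1$ and put $S_b=b^kS(b\dt)$. The set $R_1$ is covered by $S(b\dt)$ balls of radius $b\dt$. The flow of a fixed control maps $R_t$ into $R_1$, and its inverse is $e^K$-Lipschitz. So $R_t$ is covered by $S(b\dt)$ sets of diameter at most $2e^Kb\dt$. The projection of each of them, enlarged by $C_E\tau$, meets at most $Cb^k$ cells of $\tau\Z^k$. Hence every level of a $\tau$-tree has at most $CS_b$ nodes. It also has at most $C\tau^{-k}$ nodes, because $R_t$ has diameter at most $2K$.

At the stage $\tau$ we thus have $\#Z+\#\Sigma\le C\tau^{-1}\min\{S_b,\tau^{-k}\}$ in both steps. Forming the reduced data takes $CMS_b\tau^{-1}$ evaluations of $f,L,g$, and the Euler integrations take $CS_b\tau^{-2}$. Each evaluation is accompanied by $O(kd)$ operations. By Proposition~\ref{refine} and Lemma~\ref{reduced}(a), the expected number of the remaining operations is at most $CMS_b\tau^{-2}\log^c(M/\tau)$. Summing over the dyadic values of $\tau$ concludes the proof.
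\end{proof}

\begin{rmk}
The cost $J_{x,t}(u)$ is Lipschitz in $x$, uniformly in $u$. Hence, for every $x\in R_{n\dt}$, the value and the control stored at a nearest node of $\T^n$ are also accurate to $O(\dt)$. The constant $C$ does not depend on $M$. The theorem therefore applies to discretizations of a compact control set, with the additional error $O(\Delta u)$ when the data are Lipschitz in the control \cite{SAF22}.
\end{rmk}

\section{Lower bound and examples}\label{sec:low}
We now show that the packing number cannot be removed from \eqref{cost}, whatever the dynamics is. The lower bound is the classical argument of the hidden bump \cite{NY83}, applied to the reachable set.

\begin{theorem}\label{lower}
Fix $f$ as in \eqref{H1}, a point $x_0$ and $0<\ep\le1$, and let $L=0$. Consider algorithms which access $g$ through point evaluations and which, for every $1$-Lipschitz $g$ with $|g|\le1$, return $v(x_0,0)$ with error less than $\ep/4$ with probability at least $2/3$.

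\textup{(a)} Every such algorithm, even if it knows $f$ completely, makes at least $S(\ep)/3$ evaluations on average when $g=0$.

\textup{(b)} If \eqref{H2} holds without the term $\dt$, there is such an algorithm whose expected number of operations and evaluations is at most
\[
CM\,S(\ep)\,\ep^{-2}\big(d+\log^c(2M/\ep)\big),\qquad C=C(K,\Lambda,k),\quad c=c(k).
\]
\end{theorem}
\begin{proof}
Let $x_1,\dots,x_{S(\ep)}\in R_1$ have mutual distances at least $\ep$, and put $g_i(x)=-(\ep/2-|x-x_i|)_+$. The value is $0$ for $g=0$ and $-\ep/2$ for $g=g_i$. So the output exceeds $-\ep/4$ with probability at least $2/3$ in the first case and at most $1/3$ in the second. With the same random numbers, the two runs coincide until a point of the ball $\{|x-x_i|<\ep/2\}$ is queried. Hence the run with $g=0$ queries this ball with probability at least $1/3$. The balls are disjoint, and (a) follows.

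For (b), let $C\ge1$ be the constant of Theorem~\ref{main}. We apply that theorem with the largest dyadic $\dt\le\ep/(5C)$ and with $b=\ep/\dt\le10C$.
\end{proof}

\subsection*{Example 1: the cost of merging}
The tolerance $\ep_\T=O(\dt^2)$ is necessary for a first order bound that is uniform over the class \eqref{H1}. Let $\ep_\T\le\dt$, and take $d=1$, $x_0=0$, $U=\{0,1\}$, $f=-u\ep_\T/\dt$, $L=0$ and $g(x)=x$ on $[-1,1]$. The child with $u=1$ is always merged into the child with $u=0$. The TSA returns $0$, whereas $v(0,0)=-\ep_\T/\dt$.

With the correct tolerance, the number of nodes can be squared. Take the maximum norm, $x_0=0$, $U=\{0,\dots,d\}$, $f(x,0,t)=0$ and $f(x,i,t)=Kt\,\mathbf e_i$, where $\mathbf e_i$ is the $i$-th coordinate vector. Let $\ep_\T<K\dt^2$. All the nodes lie in $K\dt^2\Z^d$, so only equal nodes are merged. Split $\{1,\dots,N-1\}$ into $d$ sets with at least $j=\lfloor(N-1)/d\rfloor$ elements each, and use only the controls $0$ and $i$ at the steps in the $i$-th set. Any $j$ distinct positive integers have more than $j^2/2$ distinct subset sums. Hence the last level has at least $(j^2/2)^d\asymp\dt^{-2d}$ nodes. Here $R_1$ is a simplex, so $S(\dt)\asymp\dt^{-d}$. Theorem~\ref{main} selects $O(\dt^{-d})$ nodes per level, at a total cost of $O(\dt^{-d-2})$ up to logarithms.

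\subsection*{Example 2: the linear case}
Consider $\dot y_1=y_2$, $\dot y_2=u$ with $U=\{-1,1\}$, and truncate the vector field outside a large ball. The set $R_1$ has interior points, so $S(\ep)\asymp\ep^{-2}$. By Lemma~\ref{time}, the last level of a tree merged with tolerance $O(\dt^2)$ is an $O(\dt)$-net of $R_1$. It therefore has at least a constant times $N^2$ nodes. In particular, the bound $n(M-1)+1$ stated in \cite{SAF22} for the levels of the pruned tree of a linear system does not hold in general. Its proof joins nodes by chains of close pairs, and closeness is not transitive. The error estimates of \cite{SAF22} do not rely on that bound.

\section{Conclusion and future work}\label{sec:con}
For bounded Lipschitz data and finitely many controls, we have shown that first order DP needs only a $\dt$-net of the reachable sets. Given a projection satisfying \eqref{H2}, the net and the values on it can be computed by a randomized algorithm which evaluates the data only along discrete trajectories. For each such system, with $d$ and $M$ fixed, the cost is optimal up to $\dt^{-2}$ and logarithms.

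We have not closed this last gap, and we do not know whether the randomization can be removed. The result concerns complexity, and the algorithm has not been implemented. Its constants grow rapidly with $K\Lambda$ and with $k$. In particular, they are not uniform for stiff discretizations of partial differential equations, where $K$ grows as the mesh is refined. It would be useful to treat such problems, and to replace \eqref{H2} by an intrinsic condition such as a bound on the doubling dimension of the reachable sets.

\end{document}
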